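\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\vol}{vol}

\title{On the deterministic projection complexity\\ of the convex feasibility problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many projections a deterministic method needs, in the worst case, to find a point within distance $\eps$ of each of $m$ closed convex sets in $\re^n$ whose intersection meets the unit ball. The method may project arbitrary points and has unlimited memory and computing power. For two sets, $n\ge7$ and $\eps$ below a fixed multiple of $n^{-2}$, we prove that the answer is of exact order $n\log(1/\eps)$. Exact projections therefore gain at most a constant factor over separating hyperplanes. The lower bound also holds for variable-metric and Bregman projections. For $m\ge2$ sets and the same range of $n$ and $\eps$, the optimal order is $mn\log(1/\eps)$ if the control sequence is prescribed, and $n\log(1/\eps)$ if the distances from each iterate to the sets are given for free. For arbitrary adaptive control and $\eps\to0$, we place the cost between $n\sqrt{\min\{m,n\}}\log(1/\eps)/\log n$ and $n\min\{m,n\}\log(1/\eps)$, up to constant factors.
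\end{abstract}

\section{Introduction}\label{sec:intro}

Given closed convex sets $C_1,\dots,C_m\subset\re^n$ with a common point, the convex feasibility problem (CFP) is to
\begin{equation}\label{eq:CFP}
\text{find } x^*\in C:=\bigcap_{i=1}^m C_i .
\end{equation}
Often each set is accessible only through its orthogonal projection $P_{C_i}$, and a large family of algorithms has been built on these operators \cite{BB}. The sequential and simultaneous projection methods compose and average them, respectively. Both converge linearly under an error bound, at a rate that depends on the constant in that bound.

Faster schemes exploit the supporting hyperplanes that come with the projections. The circumcentered-reflection method \cite{CRM} is one of them. Its centralized version, cCRM, converges superlinearly for two sets with smooth boundaries whose intersection has nonempty interior \cite{cCRM}; see \cite{BC} for a quadratic rate. Other superlinear methods, each under its own regularity assumptions, appear in \cite{Pang,BBG,CD}.

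Behling, Bello-Cruz, Iusem, Liu and Santos \cite{scCRM} extended cCRM to $m$ sets. Their method, s-cCRM, works with two sets at a time, chosen by one of three \emph{control sequences}: almost cyclic, most violated constraint by distance, or most violated constraint by function value. They compare methods by the total number of projections. They also point out that the second rule is expensive, since it needs the distances to all the sets, and they expect the third to perform best.

This raises two questions. How few projections can \emph{any} method use? And how much of that cost is due to the control sequence? We study them in the following model, where $\B$ is the closed unit ball and
\[
\res(z):=\max_{1\le i\le m}\dist(z,C_i).
\]

\begin{definition}[Projection method and projection complexity]\label{def:method}
A \emph{projection method} produces, for $k=0,1,2,\dots$, an iterate $z^k\in\re^n$ and a query $(i_k,x^k)\in\{1,\dots,m\}\times\re^n$, and receives the answer $a^k=P_{C_{i_k}}(x^k)$. The iterate and the query are arbitrary deterministic functions of $a^0,\dots,a^{k-1}$. We call $\{i_k\}$ the \emph{control sequence}. The \emph{projection complexity} $N(n,m,\eps)$ is the least $N$ for which some projection method achieves $\res(z^N)\le\eps$ on all instances of \eqref{eq:CFP} with $C\cap\B\ne\emptyset$.
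\end{definition}

Thus $k$ counts projections, and all other work is free. A method that stops is understood to repeat its last iterate. The projection-based algorithms mentioned above all fit this definition.

A projection yields a separating hyperplane, so the center of gravity method \cite{Levin,Newman} gives $N(n,2,\eps)=O(n\log(1/\eps))$. For a separation oracle this order is optimal, by a theorem of Nemirovski and Yudin \cite{NY}. Their argument does not extend to projections: it hides a single set, and one projection finds a point of that set. Lower bounds that do allow projections or proximal steps are known for sums of convex functions \cite{WS} and for pairs of subspaces \cite{Exch}. The first kind needs a dimension that grows with the number of queries. The second cannot go beyond $O(n)$ queries, because $n+1$ projections determine an affine subspace. Communication bounds such as \cite{TL} count bits, and so do not limit methods that receive real vectors. We are not aware of an earlier result that excludes, say, $N(n,2,\eps)=O(n+\log(1/\eps))$.

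Our main result (Theorem~\ref{thm:two}) is that, for $n\ge7$, every projection method admits two intersecting compact convex sets in $\B$ on which
\begin{equation}\label{eq:main}
\res(z^k)\ge\frac{c_0}{n}\,e^{-c_1k/n}\qquad\text{for all }k\ge0,
\end{equation}
where $c_0,c_1>0$ are absolute constants. Consequently,
\[
N(n,2,\eps)=\Theta\bigl(n\log(1/\eps)\bigr)\qquad\text{for } n\ge7,\quad 0<\eps\le(c_0/n)^2 .
\]
So no use of circumcenters, memory or extrapolation can improve the worst case of cutting planes by more than a constant factor. The bound survives if the method may minimize any lower semicontinuous function over one set at a time. Smooth boundaries and an interior point do not help until the residual is comparable to the radius of a ball inside $C$.

For $m$ sets, we determine the optimal cost within classes of methods modeled on the three control sequences of \cite{scCRM}. It is of order $mn\log(1/\eps)$ for the first two and $n\log(1/\eps)$ for the third, when the functions are the distances to the sets (Corollary~\ref{cor:controls}). We then show that no adaptive control can match the third rule when there are many sets: at least $c_2\,n\sqrt{\min\{m,n\}}\log(1/\eps)/\log n$ projections are needed for small $\eps$ (Theorem~\ref{thm:many}). This last bound does not match our upper bound. All our lower bounds concern deterministic methods.

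Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:two} proves \eqref{eq:main} and its consequences. Section~\ref{sec:many} treats the multiset case and the control sequences.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm and scalar product, and $\log$ is the natural logarithm. As in \cite{NY}, our hard instances are built while the method runs. The next observation keeps the earlier answers correct.

\begin{lemma}[Shrinking a set]\label{lem:shrink}
Let $D'\subset D$ be nonempty closed convex sets. If $P_D(x)\in D'$, then $P_{D'}(x)=P_D(x)$.
\end{lemma}
\begin{proof}
A nearest point of $D$ that lies in $D'$ is a nearest point of $D'$.
\end{proof}

A \emph{convex body} is a compact convex set with nonempty interior. For a convex body $K$, let $b_K$ and $\Sigma_K$ be the mean and the covariance matrix of a uniform random point $X$ of $K$, and put
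\[
E_K:=\Sigma_K^{1/2}\B .
\]
The support function of this ellipsoid at $w$ is the standard deviation of $\scal wX$. A distribution is \emph{isotropic} if it has mean zero and identity covariance. Marginals of the uniform distribution on a convex body are log-concave.

\begin{lemma}[Isotropic log-concave densities]\label{lem:density}
There is an absolute constant $\beta\ge1$ such that every isotropic log-concave density $f$ on $\re^d$, $d\le3$, satisfies
\[
f(v)\ge1/\beta\quad\text{if }\|v\|\le1/9,\qquad\qquad f(v)\le\beta e^{-\|v\|/\beta}\quad\text{for all }v .
\]
\end{lemma}
\begin{proof}
By \cite[Thm.~5.14]{LV}, there are absolute constants $\beta_1,\beta_2>0$ such that $f\ge\beta_1$ on $\frac19\B$ and $f\le\beta_2$ everywhere. If $f(v)\ge\beta_1/e$, then $f\ge\beta_1/e$ on the convex hull of $v$ and $\frac19\B$. The volume of this hull is then at most $e/\beta_1$, which bounds $\|v\|$. So there is an absolute $R$ such that $f(v)<f(0)/e$ whenever $\|v\|=R$. Concavity of $\log f$ along rays gives $f(v)\le\beta_2e^{-\|v\|/R}$ for $\|v\|\ge R$.
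\end{proof}

The case $d=1$, applied in every direction, shows that
\begin{equation}\label{eq:inside}
b_K+\tfrac19E_K\subset K .
\end{equation}

For nonempty compact sets $E,F\subset\re^n$ we write
\[
[E,F]:=\max\{|\scal ef| : e\in E,\ f\in F\},
\]
and we identify a point with the set containing it. This bracket is monotone, positively homogeneous and subadditive in each argument. For convex bodies $K$ and $S$, let $\sigma_1(K,S)\ge\dots\ge\sigma_n(K,S)>0$ be the singular values of $\Sigma_K^{1/2}\Sigma_S^{1/2}$. Then $\sigma_1(K,S)=[E_K,E_S]$.

\begin{lemma}[Singular values of a pair of bodies]\label{lem:singular}
Let $K,S\subset\re^n$ be convex bodies.
\begin{enumerate}[(i)]
\item If $U,V$ are subspaces whose codimensions add up to at most $j<n$, then $[E_K\cap U,E_S\cap V]\ge\sigma_{j+1}(K,S)$.
\item $\vol(K)\vol(S)\le(2\pi e)^n\prod_{j=1}^n\sigma_j(K,S)$.
\end{enumerate}
\end{lemma}
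\begin{proof}
Let $M=\Sigma_K^{1/2}\Sigma_S^{1/2}$, and let $Q,Q'$ be the orthogonal projectors onto $\Sigma_K^{-1/2}U$ and $\Sigma_S^{-1/2}V$. The bracket in (i) equals $\|QMQ'\|$. Since $M-QMQ'$ has rank at most $j$, (i) follows from the Eckart--Young theorem. The Gaussian distribution has the largest entropy for a given covariance, so $\vol(K)\le(2\pi e)^{n/2}(\det\Sigma_K)^{1/2}$. Multiplying by the same bound for $S$ gives (ii).
\end{proof}

We close the section with the classical cutting scheme behind our upper bounds \cite{Levin,Newman}. Start from $K=2\B$. Whenever the centroid $z=b_K$ is found to satisfy $\dist(z,C_i)>\eps$, make a \emph{cut}: replace $K$ by $\{x\in K:\scal{z-P_{C_i}(z)}{x-z}\le0\}$.

\begin{lemma}[Number of cuts]\label{lem:cuts}
If $C\cap\B\neq\emptyset$ and $0<\eps\le1$, then at most $3n\log(2/\eps)$ cuts can be made.
\end{lemma}
\begin{proof}
Take $x^*\in C\cap\B$. With $v=z-P_{C_i}(z)$ we have $\scal v{x^*-z}\le-\|v\|^2\le-\eps\|v\|$. Hence every cut keeps the ball $x^*+\eps\B$. By Gr\"unbaum's inequality \cite{Gru}, a halfspace whose boundary passes through the centroid contains at most the fraction $1-1/e$ of the volume. After $j$ cuts we therefore have $\eps^n\le(1-1/e)^j2^n$.
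\end{proof}

\section{Complexity analysis for two convex sets}\label{sec:two}

We answer the queries while maintaining two shrinking convex bodies. The body $K$ consists of points that still belong to both sets. The body $S$ consists of vectors $y$ such that $\scal{\cdot}{y}$ is positive on all answers from $C_1$ and negative on all answers from $C_2$. Each query removes a halfspace from both bodies. To lose only a constant fraction of their volumes, we need nearly central points $x\in K$ and $y\in S$ for which $\scal xy$ has the sign dictated by the query. The main task is to restore such a pair after every answer.

\subsection{Localization of convex bodies}

The first lemma halves a body and makes it thin in two directions, while keeping its shape in the remaining directions under control. The constants do not depend on how thin the body becomes.

\begin{lemma}[Localization]\label{lem:local}
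There is an absolute constant $\gamma\ge1$ with the following property. Let $K\subset\re^n$, $n\ge3$, be a convex body, $x\in b_K+\frac1{20}E_K$ and $0<r\le\frac1{20}$. Let $W$ be a two-dimensional subspace, $u\in W$ and $F:=E_K\cap W^\perp$. Then there is a convex body $K'\subset K$ such that
\begin{enumerate}[(i)]
\item $\scal u{z-x}\le0$ for all $z\in K'$;
\item $\vol(K')\ge\gamma^{-1}r^2\vol(K)$;
\item $\gamma^{-1}F\subset E_{K'}\subset\gamma F+rE_K$ \ and \ $b_{K'}-x\in\gamma F+rE_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitute $z=b_K+\Sigma_K^{1/2}\zeta$, and replace $u$ and $W$ by their images under $\Sigma_K^{1/2}$. The statement is unchanged, so we may assume that $b_K=0$ and $E_K=\B$. Define
\[
D:=\{\xi\in W:\|\xi-P_W(x)\|\le r,\ \scal u{\xi-P_W(x)}\le0\},\qquad K':=\{z\in K:P_W(z)\in D\}.
\]
Item (i) is clear. Let $X$ be uniform on $K$. The set $D$ lies in $\frac1{10}\B$ and has area at least $\pi r^2/2$. By Lemma~\ref{lem:density}, the density of $P_W(X)$ is at least $1/\beta$ on $D$. This gives (ii) for $\gamma\ge\beta$.

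Take a unit vector $v\in W^\perp$. The vector $(P_W(X),\scal vX)$ is isotropic and log-concave in dimension three. By Lemma~\ref{lem:density}, the conditional density of $\scal vX$ given $P_W(X)=\xi\in D$ is at most $\beta^2e^{-|t|/\beta}$ at the point $t$. Hence the conditional second moment is at most $4\beta^5$. Since this density is bounded by $\beta^2$, the conditional variance is at least $1/(12\beta^4)$.

Now let $X'$ be uniform on $K'$, and write $w\in\re^n$ as $w_1+w_2$ with $w_1\in W$ and $w_2\in W^\perp$. Conditioning on $P_W(X')$, we obtain
\[
\operatorname{Var}\scal w{X'}\ge\frac{\|w_2\|^2}{12\beta^4},\qquad
\bigl(\mathbb E\scal w{X'-x}^2\bigr)^{1/2}\le r\|w_1\|+\bigl(2\beta^{5/2}+1\bigr)\|w_2\| .
\]
The second inequality bounds both $|\scal w{b_{K'}-x}|$ and the standard deviation of $\scal w{X'}$. The support functions of $F$ and $E_K$ at $w$ are $\|w_2\|$ and $\|w\|$. Comparing support functions gives (iii) with $\gamma=4\beta^{5/2}$.
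\end{proof}

The second lemma adjusts a scalar product by moving both factors slightly.

\begin{lemma}[Correction]\label{lem:correct}
Let $E,F$ be compact convex sets, symmetric about the origin, and let $\lambda>0$. If $|\scal xy-\theta|\le\lambda^2[E,F]$, then there are $\hat x\in x+\lambda E$ and $\hat y\in y+\lambda F$ with $\scal{\hat x}{\hat y}=\theta$.
\end{lemma}
\begin{proof}
Choose $e\in E$ and $f\in F$ with $\scal ef=[E,F]$. The average of $\scal{x+\lambda e}{y+\lambda f}$ and $\scal{x-\lambda e}{y-\lambda f}$ is $\scal xy+\lambda^2[E,F]\ge\theta$. Replacing $f$ by $-f$ gives an average that is at most $\theta$. The result follows because $(x+\lambda E)\times(y+\lambda F)$ is connected.
\end{proof}

\subsection{Answering one query}

From now on $n\ge7$, and we fix the absolute constants
\[
\lambda:=\frac1{60},\qquad\delta:=\frac{\lambda^2}{12\gamma^2},\qquad q:=\frac{\delta^4}{2500\,\gamma^{12}}\in(0,1).
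\]

\begin{definition}[Position and potential]\label{def:position}
A \emph{position} is a tuple $(K,S,x,y,\tau)$, where $K,S\subset\re^n$ are convex bodies and, with $\sigma:=[E_K,E_S]$,
\begin{enumerate}[(P1)]
\item $x\in b_K+\lambda E_K$ and $y\in b_S+\lambda E_S$;
\item $|\scal xy|\le\lambda^2\sigma/2$;
\item $\max\{\sigma,[x,E_S],[E_K,y]\}\le\tau$.
\end{enumerate}
Its \emph{potential} is $\Phi:=\vol(K)\vol(S)/(\tau^4\sigma^2)$.
\end{definition}

Since $\tau\ge\sigma=\sigma_1(K,S)$, Lemma~\ref{lem:singular}(ii) yields
\begin{equation}\label{eq:potential}
\Phi\le(2\pi e)^n\prod_{j=7}^n\sigma_j(K,S)\le(2\pi e)^n\,\sigma_4(K,S)^{\,n-6}.
\end{equation}

The next lemma is the heart of the proof. A query costs only a constant factor in the potential, whatever the dimension and whatever the answer.

\begin{lemma}[One query]\label{lem:step}
Let $(K,S,x,y,\tau)$ be a position with potential $\Phi$. Let $s\in\{-1,1\}$ and
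\[
0<\eta\le\frac{\lambda^2}{2\gamma}\,\sigma_4(K,S).
\]
Then there is $y_1\in S$ with the following property. For every $a\in\re^n$ with $s\scal a{y_1}\ge\eta$, there is a position $(K',S',x',y',\tau')$ with potential $\Phi'\ge q\Phi$ such that
\begin{equation}\label{eq:step}
K'\subset\{z\in K:s\scal z{y_1}\ge\eta\},\qquad S'\subset\{w\in S:s\scal aw\ge\eta\}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Choice of $y_1$.} By (P2), $|\scal xy-s\eta|\le\lambda^2\sigma$. Lemma~\ref{lem:correct} gives $x_1\in x+\lambda E_K$ and $y_1\in y+\lambda E_S$ with $\scal{x_1}{y_1}=s\eta$. By (P1) and \eqref{eq:inside}, $y_1\in S$. By (P3),
\begin{equation}\label{eq:x1y1}
[x_1,E_S]\le2\tau,\qquad[E_K,y_1]\le2\tau .
\end{equation}
Now let $a$ be given.

\emph{Localization of $S$.} Take a two-dimensional subspace $W_1$ containing $a$ and $x_1$, and set
\[
F_1:=E_S\cap W_1^\perp,\qquad G:=E_K\cap y_1^\perp,\qquad\alpha_1:=[G,F_1],\qquad r_1:=\delta\alpha_1/\tau .
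\]
By Lemma~\ref{lem:singular}(i), $\sigma_4(K,S)\le\alpha_1\le\sigma$. In particular, $0<r_1\le\delta$. Apply Lemma~\ref{lem:local} to the body $S$, the point $y_1$, the subspace $W_1$, the vector $u=-sa$ and the radius $r_1$. The resulting body $S'$ satisfies the second inclusion in \eqref{eq:step}. The set $Z_1:=\gamma F_1+r_1E_S$ contains $E_{S'}$ and $b_{S'}-y_1$, and $Z_1\subset2\gamma E_S$. Since $x_1\perp F_1$, \eqref{eq:x1y1} gives $[x_1,Z_1]\le2\delta\alpha_1$. Moreover,
\begin{equation}\label{eq:G}
\alpha_1/\gamma\le[G,E_{S'}]\le\gamma\alpha_1+r_1\sigma\le2\gamma\alpha_1 .
\end{equation}
Therefore,
\[
|\scal{x_1}{b_{S'}}|\le\eta+2\delta\alpha_1\le\lambda^2\alpha_1/\gamma\le\lambda^2[G,E_{S'}].
\]
Lemma~\ref{lem:correct} now gives $x_2\in x_1+\lambda G$ and $y'\in b_{S'}+\lambda E_{S'}$ with $\scal{x_2}{y'}=0$. Because $G\perp y_1$, we still have $\scal{x_2}{y_1}=s\eta$. Also, $x_2\in b_K+3\lambda E_K=b_K+\frac1{20}E_K$ and $y'-y_1\in(1+\lambda)Z_1\subset4\gamma E_S$. Using \eqref{eq:x1y1} and \eqref{eq:G}, we get
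\begin{equation}\label{eq:mid}
[E_K,E_{S'}]\le2\gamma\tau,\qquad[E_K,y']\le6\gamma\tau,\qquad[x_2,E_{S'}]\le2\delta\alpha_1+2\lambda\gamma\alpha_1\le\gamma\alpha_1 .
\end{equation}

\emph{Localization of $K$.} Take a two-dimensional subspace $W_2$ containing $y_1$ and $y'$, and set
\[
F_2:=E_K\cap W_2^\perp,\qquad\alpha_2:=[F_2,E_{S'}]>0,\qquad r_2:=\delta\alpha_2/\tau .
\]
Since $F_2\subset G$, \eqref{eq:G} gives $\alpha_2\le2\gamma\alpha_1$, so $r_2\le2\gamma\delta\le\frac1{20}$. Apply Lemma~\ref{lem:local} to the body $K$, the point $x_2$, the subspace $W_2$, the vector $u=-sy_1$ and the radius $r_2$. The resulting body $K'$ satisfies the first inclusion in \eqref{eq:step}. Put
\[
x':=b_{K'},\qquad\sigma':=[E_{K'},E_{S'}],\qquad\tau':=5\gamma^2\alpha_1 .
\]

\emph{The new position.} Condition (P1) holds by construction. The set $Z_2:=\gamma F_2+r_2E_K$ contains $E_{K'}$ and $x'-x_2$. By \eqref{eq:mid}, $[Z_2,E_{S'}]\le\gamma\alpha_2+2\gamma\delta\alpha_2\le2\gamma\alpha_2$. Since also $\gamma^{-1}F_2\subset E_{K'}$, we have
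\begin{equation}\label{eq:sigma}
\alpha_2/\gamma\le\sigma'\le2\gamma\alpha_2\le4\gamma^2\alpha_1\le\tau' .
\end{equation}
As $y'\perp F_2$, \eqref{eq:mid} and \eqref{eq:sigma} give
\[
[Z_2,y']\le6\gamma\delta\alpha_2=\frac{\lambda^2\alpha_2}{2\gamma}\le\frac{\lambda^2\sigma'}2 .
\]
Together with $\scal{x_2}{y'}=0$, this proves (P2). It also shows that $[E_{K'},y']\le\sigma'\le\tau'$. Finally,
\[
[x',E_{S'}]\le[x_2,E_{S'}]+[Z_2,E_{S'}]\le\gamma\alpha_1+2\gamma\alpha_2\le\tau',
\]
so (P3) holds.

\emph{The new potential.} By Lemma~\ref{lem:local}(ii) and \eqref{eq:sigma},
\[
\frac{\Phi'}{\Phi}\ge\frac{r_1^2r_2^2}{\gamma^2}\cdot\frac{\tau^4\sigma^2}{(5\gamma^2\alpha_1)^4(2\gamma\alpha_2)^2}
=\frac{\delta^4}{2500\,\gamma^{12}}\cdot\frac{\sigma^2}{\alpha_1^2}\ge q .\qedhere
\]
\end{proof}

\subsection{The lower bound and its consequences}

We are ready to prove the main result.

\begin{theorem}[Lower bound for two sets]\label{thm:two}
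There are absolute constants $c_0\in(0,1)$ and $c_1>0$ such that the following holds. For every $n\ge7$ and every projection method for two sets in $\re^n$, there are compact convex sets $C_1,C_2\subset\B$ with $C_1\cap C_2\ne\emptyset$ on which
\[
\res(z^k)\ge\frac{c_0}{n}\,e^{-c_1k/n}\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
Modify the method so that, before its own query number $k$, it projects $z^k$ onto $C_1$ and onto $C_2$. We number the queries of the modified method by $j=0,1,2,\dots$, so these two projections have numbers $3k$ and $3k+1$. Define the decreasing sequence
\[
\eta_j:=\frac{\lambda^2}{2\gamma}\cdot\frac{q^{7j/n}}{(2\pi e)^7\,n}.
\]

Start with $C_1=C_2=\B$ and the position $(K_0,S_0,x,y,\tau)=(\B,\B,0,0,\frac1{n+2})$. This is a position because $\Sigma_\B$ is $\frac1{n+2}$ times the identity. Since $\B$ contains a cube of side $2/\sqrt n$, its potential satisfies $\Phi_0\ge n^{-n}(n+2)^6\ge n^{-(n-6)}$.

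Suppose that before query $j$ we have a position with bodies $K_j,S_j$ and potential $\Phi_j\ge q^j\Phi_0$, and that $K_j$ is contained in both current sets. By \eqref{eq:potential} and $n/(n-6)\le7$,
\[
\sigma_4(K_j,S_j)\ge\frac1n\,(2\pi e)^{-n/(n-6)}q^{j/(n-6)}\ge\frac{2\gamma}{\lambda^2}\,\eta_j .
\]
Let $s_j=1$ if query $j$ concerns $C_1$, and $s_j=-1$ if it concerns $C_2$. Lemma~\ref{lem:step}, with $s=s_j$ and $\eta=\eta_j$, provides a vector $y^j\in S_j$. Intersect the queried set with the halfspace
\[
H_j:=\{z:s_j\scal z{y^j}\ge\eta_j\}.
\]
This halfspace is nonempty, since $\scal{x_1}{y^j}=s_j\eta_j$ for the point $x_1$ in the proof of Lemma~\ref{lem:step}. That point lies in $K_j$ by \eqref{eq:inside}, so the new set is nonempty too. Answer with the projection $a^j$ onto the new set. Since $a^j\in H_j$, Lemma~\ref{lem:step} gives the next position. It satisfies $\Phi_{j+1}\ge q\Phi_j$ and
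\begin{equation}\label{eq:nested}
K_{j+1}\subset K_j\cap H_j,\qquad S_{j+1}\subset\{w\in S_j:s_j\scal{a^j}w\ge\eta_j\}.
\end{equation}
In particular, $K_{j+1}$ is contained in both current sets, and the construction continues.

Let $C_1$ be the intersection of $\B$ with all $H_j$ such that $s_j=1$. Define $C_2$ in the same way with $s_j=-1$. Both sets contain $\bigcap_jK_j$, which is nonempty by compactness.

We check that the answers are correct for these sets. If $l>j$ and $s_l=s_j$, then $y^l\in S_{j+1}$. By \eqref{eq:nested}, $s_l\scal{a^j}{y^l}\ge\eta_j\ge\eta_l$, that is, $a^j\in H_l$. So $a^j$ belongs to the final version of the queried set, and Lemma~\ref{lem:shrink} applies. Hence the run just described is the run of the modified method on $C_1,C_2$.

Finally, take any $w\in S_{3k+2}\subset\B$. By \eqref{eq:nested},
\[
2\res(z^k)\ge\|a^{3k}-a^{3k+1}\|\ge\scal{a^{3k}-a^{3k+1}}w\ge2\eta_{3k+1}.
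\]
The result follows with $c_0=\lambda^2q/(2\gamma(2\pi e)^7)$ and $c_1=21\log(1/q)$.
\end{proof}

\begin{corollary}[Projection complexity for two sets]\label{cor:two}
For $n\ge7$ and $0<\eps\le(c_0/n)^2$,
\[
\frac{n}{2c_1}\log\frac1\eps\le N(n,2,\eps)\le6n\log\frac2\eps+2 .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:two}, $N(n,2,\eps)\ge(n/c_1)\log(c_0/(n\eps))$, and $c_0/(n\eps)\ge\eps^{-1/2}$. For the upper bound, project the current centroid onto both sets. Stop if its residual is at most $\eps$, and make a cut otherwise. Now apply Lemma~\ref{lem:cuts}.
\end{proof}

The next corollary concerns instances that satisfy the hypotheses of the superlinear convergence theorem for cCRM \cite{cCRM}. It limits how early a superlinear phase can be guaranteed.

\begin{corollary}[Smooth sets with an interior point]\label{cor:smooth}
Let $n\ge7$ and $\rho>0$. For every projection method there are two compact convex sets with continuously differentiable boundaries, whose intersection contains a ball of radius $\rho$ centered in $\B$, such that
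\[
\res(z^k)\ge\rho\qquad\text{whenever}\qquad k\le\frac n{c_1}\log\frac{c_0}{2n\rho}.
\]
\end{corollary}
\begin{proof}
The projection of $x$ onto $C_i+\rho\B$ is determined by $x$ and $P_{C_i}(x)$. So running the method on the sets $C_i+\rho\B$ defines a projection method for $C_1,C_2$, to which we apply Theorem~\ref{thm:two}. Enlarging the sets lowers the residual by at most $\rho$. The boundary of $C_i+\rho\B$ is a level set of $\dist(\cdot,C_i)$, and this function has a continuous unit gradient outside $C_i$.
\end{proof}

\begin{remark}[Stronger oracles]\label{rem:oracle}
The proof of Theorem~\ref{thm:two} uses only two properties of an answer: it lies in the queried set, and it obeys Lemma~\ref{lem:shrink}. Both hold if a query consists of an index $i$ and a lower semicontinuous function $\varphi:\re^n\to(-\infty,+\infty]$, and the answer is the lexicographically smallest minimizer of $\varphi$ over the compact set $C_i$. The theorem therefore covers variable-metric projections, Bregman projections and linear minimization, in any combination.
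\end{remark}

\begin{remark}[Splitting methods]
The value, a subgradient and every proximal point of $\dist(\cdot,C_i)$ at $x$ can be computed from $P_{C_i}(x)$. Hence Theorem~\ref{thm:two} also bounds from below the error of every deterministic proximal splitting method for minimizing a sum of two $1$-Lipschitz convex functions on $\re^n$, $n\ge7$. This holds even if the minimum is known to be zero and to be attained in $\B$.
\end{remark}

\section{Complexity analysis for the multiset case}\label{sec:many}

\subsection{Upper bounds}

Testing every set at every centroid costs a factor $m$. As $\eps\to0$, this factor can be replaced by $n+1$. The use of small subfamilies to reduce the dependence on the number of constraints is familiar from linear programming \cite{Clarkson}.

\begin{theorem}[Upper bounds for $m$ sets]\label{thm:upper}
Let $0<\eps\le1$ and $M:=3n\log(2/\eps)$. Then $N(n,m,\eps)\le m(M+1)$, and a method with cyclic control attains this bound. If $m>n$, then also
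\[
N(n,m,\eps)\le(n+1)\left(M+\binom m{n+1}\right).
\]
\end{theorem}
\begin{proof}
The first bound is proved as in Corollary~\ref{cor:two}. For the second, go through the subsets $I\subset\{1,\dots,m\}$ of size $n+1$, keeping one body $K$ throughout. For the current $I$, project the centroid onto the sets $C_i$, $i\in I$. If some distance exceeds $\eps$, make a cut and repeat. Otherwise, record the centroid as $z_I$ and pass to the next subset. By Lemma~\ref{lem:cuts}, the number of projections is as stated.

Let $D_i$ be the convex hull of the points $z_I$ with $i\in I$. Any $n+1$ of the sets $D_i$ have a common point. By Helly's theorem, all of them have a common point $z$, which can be found without further queries. Since $\dist(\cdot,C_i)$ is convex, $\res(z)\le\eps$.
\end{proof}

\subsection{The classical control sequences}

We now consider three classes of methods. They contain s-cCRM \cite{scCRM} with, respectively, a prescribed almost cyclic control, the distance version of the most violated constraint control, and the function value version with $f_i=\dist(\cdot,C_i)$. For s-cCRM one can take $b=5$ below.

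\begin{corollary}[Optimal cost of each control]\label{cor:controls}
Let $n\ge7$, $m\ge2$ and $0<\eps\le(c_0/n)^2$, and fix an integer $b\ge1$. Up to factors depending only on $b$, the least worst-case number of projections that guarantees a residual of at most $\eps$, on instances with $C\cap\B\neq\emptyset$, is
\begin{enumerate}[(i)]
\item $mn\log(1/\eps)$, for methods whose control sequence is fixed in advance;
\item $mn\log(1/\eps)$, for methods in which each iteration projects onto every set at least once and at most $b$ times;
\item $n\log(1/\eps)$, for methods in which each iteration makes between $1$ and $b$ projections and receives, at no cost, the distances from up to $b$ points of its choice to all the sets.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:upper}. In (iii), use the free distances at the centroid to select a violated set, project onto that set only, and apply Lemma~\ref{lem:cuts}.

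Suppose now that a method in one of the classes succeeds with $N$ projections. Let all but two of the sets be $\re^n$. In (i), choose the two indices that occur least often among the first $N$ queries. In (ii) and (iii), choose any two. Queries to $\re^n$ can be answered without an oracle, and a distance can be obtained from a projection. We thus get a method for two sets that uses at most $2N/m$, $2bN/m$ or $3bN$ projections, respectively. Corollary~\ref{cor:two} completes the proof.
\end{proof}

\subsection{A lower bound for arbitrary control sequences}

An adaptive control would quickly discard the trivial sets in the last proof, so we need instances in which many sets matter. Following Woodworth and Srebro \cite{WS}, we use a chain of hidden orthonormal vectors and give each new link to a set that has not been queried recently. There are two additional difficulties. The number of queries far exceeds the dimension, so a new vector can be orthogonal only to the answers of a few sets. Also, the chain must be restarted at a smaller scale whenever the dimensions run out.

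Let $n\ge24$ and $4\le m\le n/2$. Put
\[
d:=n-m+1,\qquad L:=\lfloor n/6\rfloor,\qquad p:=\lfloor\sqrt m/2\rfloor,\qquad T:=p(L-2),
\]
so that $n\sqrt m/72\le T\le n^2$. We identify $\re^n$ isometrically with $\{(x,t)\in\re^d\times\re^m:\sum_it_i=0\}$ and use sets of the form
\[
C_i=\{(x,t):t_i\ge f_i(x)\},\qquad f_i:\re^d\to\re\ \text{ convex}.
\]
Every query is answered with the projection onto the current set. We only increase the functions $f_i$, and we do so in such a way that all earlier answers stay in their sets. By Lemma~\ref{lem:shrink}, these answers remain correct.

\begin{definition}[Frame]
A \emph{frame} consists of a center $\bar x\in\re^d$, numbers $r,g>0$ and affine functions $\ell_1,\dots,\ell_m$ with $\sum_i\ell_i\equiv0$ such that, for every $i$,
\begin{enumerate}[(F1)]
\item $f_i(x)\le\ell_i(x)-g$ whenever $\|x-\bar x\|\le r$;
\item $t_i\ge\ell_i(x)+ng\bigl(1+\|x-\bar x\|^2/r^2\bigr)$ for every answer $(x,t)$ given so far for $C_i$.
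\end{enumerate}
\end{definition}

\begin{lemma}[One stage]\label{lem:stage}
Given a frame, the next $T$ queries of any projection method can be answered so that afterwards there is a frame with
\[
r'=n^{-9}r,\qquad g'=n^{-21}g,\qquad\|\bar x'-\bar x\|\le r/2 .
\]
Moreover, each $\ell_i'-\ell_i$ vanishes at $\bar x'$ and has a gradient of norm at most $ng/(2r)$.
\end{lemma}
\begin{proof}
We use the variable $u=(x-\bar x)/r$. During the stage we choose orthonormal vectors $v_1,\dots,v_L\in\re^d$, which define the \emph{links}
\[
\xi_1(u):=\scal{v_1}u-\tfrac1n,\qquad\xi_j(u):=\scal{v_j-v_{j-1}}u\quad(2\le j\le L).
\]
Each link is given to one index, and $J_i$ denotes the set of links given so far to $i$. Throughout the stage, $f_i$ is the maximum of its version before the stage and $\ell_i+gh_i$, where
\[
h_i(u):=\frac{\|u\|^2}n-\frac L{n^3}-\frac1{2n^7}+\sum_{j\in J_i}|\xi_j(u)| .
\]
The last sum is $\sqrt n$-Lipschitz and is at most $1+\sqrt n\,\|u\|$. Hence $h_i$ is $(n/2)$-Lipschitz on the unit ball, and
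\begin{equation}\label{eq:hbound}
h_i(u)\le n(1+\|u\|^2)-1\qquad\text{for all }u .
\end{equation}
By (F2) and \eqref{eq:hbound}, the answers of earlier stages stay in their sets.

\emph{Assigning the links.} Let $A_i$ be the list of $u$-coordinates of the answers given for $C_i$ in this stage. At the start, choose any unit vector $v_1$ and give link $1$ to index $1$. We maintain a nonempty \emph{pool} of indices, initially any $p$ of them. Each index $i$ in the pool satisfies $|A_i|\le2T/m$, and the latest vector $v_j$ is orthogonal to $A_i$.

If the queried index $i$ is not the only member of the pool, remove it from the pool if it is there, and answer. If the pool is $\{i\}$, do the following before answering. Fewer than $m/2$ indices have more than $2T/m$ answers, so we can choose a new pool of $p$ indices, different from $i$, with at most $2T/m$ answers each. Choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$, to $A_i$, and to the lists of the new pool. This is possible, because the number of linear conditions is at most
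\begin{equation}\label{eq:count}
L+2(p+1)T/m\le2L\le d-2 .
\end{equation}
Give link $j+1$ to $i$. It vanishes on $A_i$, so the answers of this stage stay in $C_i$.

At least $p$ queries are needed to exhaust a pool. So at most $1+T/p=L-1$ links have been assigned after $T$ queries. Give all remaining links to one member $i$ of the current pool, choosing each new vector orthogonal to $A_i$ and to the preceding vectors. By \eqref{eq:count}, the last vector $v_L$ can be chosen anywhere on a unit circle. The point
\[
u^*:=\tfrac1n(v_1+\dots+v_L)
\]
then ranges over a circle of radius $1/n$. An open ball of radius $n^{-3}$ meets this circle in an arc of length at most $\pi n^{-3}$. Since $T\le n^2$, we can choose $v_L$ so that
\begin{equation}\label{eq:far}
\|u-u^*\|\ge n^{-3}\qquad\text{for all }u\in A_1\cup\dots\cup A_m .
\end{equation}

\emph{The new frame.} All links vanish at $u^*$. Also, $\|u^*\|^2=L/n^2\le1/4$ and $h_i(u^*)=-1/(2n^7)$. Put $\theta_j:=-2m(L+1-j)/n^2\in[-1,1]$ and
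\[
w_i:=\frac2nu^*+\sum_{j\in J_i}\theta_j\nabla\xi_j .
\]
Then $w_i$ is a subgradient of $h_i$ at $u^*$, so $\|w_i\|\le n/2$. With $\theta_{L+1}=0$,
\[
\sum_{i=1}^mw_i=\frac{2m}nu^*+\sum_{j=1}^L(\theta_j-\theta_{j+1})v_j=0 .
\]
Define $\bar x':=\bar x+ru^*$ and $\ell_i'(x):=\ell_i(x)+g\scal{w_i}{u-u^*}$. It remains to verify (F1) and (F2).

Write $\Delta:=\|u-u^*\|$. By strong convexity,
\[
h_i(u)-\scal{w_i}{u-u^*}\ge\frac{\Delta^2}n-\frac1{2n^7}.
\]
An answer of this stage satisfies $t_i\ge\ell_i(x)+gh_i(u)$ and \eqref{eq:far}. An earlier answer satisfies $t_i\ge\ell_i(x)+g(h_i(u)+1)$, by \eqref{eq:hbound}. In both cases,
\[
\frac{t_i-\ell_i'(x)}g\ge\frac{n^{-6}+\Delta^2}{4n}\ge n^{-20}\bigl(1+n^{18}\Delta^2\bigr),
\]
which is (F2) for the new frame. If $\Delta\le n^{-9}$, then $\|u\|\le1$. The old condition (F1) and the Lipschitz bound on $h_i$ give
\[
\frac{f_i(x)-\ell_i'(x)}g\le\max\Bigl\{-1,\,-\frac1{2n^7}+\frac n2\Delta\Bigr\}+\frac n2\Delta\le-\frac1{2n^7}+\frac1{n^8}\le-n^{-21},
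\]
which is (F1) for the new frame.
\end{proof}

\begin{theorem}[Lower bound for $m$ sets]\label{thm:many}
There are absolute constants $c_2,c_3>0$ such that, for all $n\ge7$, $m\ge2$ and $0<\eps\le n^{-c_3}$,
\[
N(n,m,\eps)\ge c_2\,n\sqrt{\min\{m,n\}}\;\frac{\log(1/\eps)}{\log n}.
\]
\end{theorem}
\begin{proof}
Adding copies of $\re^n$ shows that $N(n,m,\eps)$ is nondecreasing in $m$. If $m\le3$ or $n\le23$, the claim follows from Corollary~\ref{cor:two}. Otherwise, replacing $m$ by $\min\{m,\lfloor n/2\rfloor\}$, we may assume that $n\ge24$ and $4\le m\le n/2$.

Suppose that a method always reaches $\res(z^N)\le\eps$. After its first $N$ queries, let it project $z^N$ onto all the sets. Start with $f_i\equiv-n^{-2}$ and the frame $\bar x=0$, $r=n^{-1}$, $g=n^{-2}$, $\ell_i\equiv0$. Apply Lemma~\ref{lem:stage} a total of $\nu:=\lceil(N+m)/T\rceil$ times, adding arbitrary queries at the end if needed. In the final frame, $g=n^{-2-21\nu}$.

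In every frame, the gradient of $\ell_i$ has norm at most $\frac12\sum_{j\ge0}n^{-12j}\le1$. The centers travel a total distance of at most $1/n$. Hence $\|\bar x\|\le1/n$ and $|\ell_i(\bar x)|\le1/n$ in the final frame. By (F1), the point $(\bar x,\ell_1(\bar x),\dots,\ell_m(\bar x))$ lies in $C$, and its norm is at most $\sqrt{1+m}/n\le1$. So $C\cap\B\ne\emptyset$.

The functions $\psi_i(x,t):=t_i-\ell_i(x)$ are $\sqrt2$-Lipschitz and sum to zero. Thus $\psi_i(z^N)\le0$ for some $i$, whereas $\psi_i(P_{C_i}(z^N))\ge ng$ by (F2). It follows that $\eps\ge\dist(z^N,C_i)\ge g$, that is,
\[
\nu\ge\frac1{21}\left(\frac{\log(1/\eps)}{\log n}-2\right).
\]
Since $m\le36T$, we have $N\ge(\nu-1)T-m\ge(\nu-37)T$. The bound $T\ge n\sqrt m/72$ now gives the result if $c_3$ is large enough.
\end{proof}

\section{Concluding remarks}

In this paper we have shown that, for $n\ge7$ and small $\eps$, the deterministic projection complexity of the CFP with two sets is of order $n\log(1/\eps)$. We have also found the optimal order for $m$ sets within three classes of methods modeled on the usual control sequences. Free information about violated constraints saves a factor of order $m$ over a prescribed control, and a factor of order at least $\sqrt{\min\{m,n\}}/\log n$ over every adaptive control. These statements count projections only: the methods attaining our upper bounds compute centroids and are not meant for practical use.

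Two questions remain open. For arbitrary adaptive control, Theorems~\ref{thm:upper} and~\ref{thm:many} leave a gap of order $\sqrt{\min\{m,n\}}\log n$ as $\eps\to0$. Moreover, our instances depend on the queries, so the proofs do not apply to randomized methods.

\end{document}
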